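# Critical dimensions for maximum likelihood density estimation on affine models with a localized basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum likelihood estimator of a density, based on $n$ observations, on a linear space of dimension $D\le n/(\ln n)^2$. We assume that the space has a localized basis and that the Kullback-Leibler projection of the target is bounded from above and from below. The model may be misspecified. For histograms the estimator is linear in the empirical measure, and we ask at which dimension its nonlinearity becomes visible on other models.

We find three exact thresholds for this class of models. Linear functionals of the estimator are always asymptotically normal, without bias correction, if and only if $D=o(n^{3/4})$. The sup-norm rate $\sqrt{D\ln n/n}$ of histograms always holds if and only if $D=O(n^{3/4}(\ln n)^{1/4})$. Consistency in sup-norm always holds if and only if $D=o(n^{4/5})$. In particular, a property left open by Saumard in his work on the slope heuristics fails in general. All three thresholds come from one explicit bias term, of order at most $(D/n)^2$, which vanishes for histograms.

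**Keywords:** Maximum likelihood, density estimation, affine model, localized basis, sup-norm, critical dimension, higher order bias.

## 1 Introduction

Our subject is maximum likelihood density estimation on linear spaces whose dimension $D$ grows with the sample size $n$. Histograms are the best understood case. For lower regular partitions and a target bounded from above and from below, Saumard [15] proved that the true and empirical excess risks are both equivalent to $(D-1)/(2n)$ when $(\ln n)^2\lesssim D\lesssim n/(\ln n)^2$. He deduced the slope heuristics and the quasi-optimality of AIC; see [2, 16] for later developments. His analysis rests on the convergence of the estimator in sup-norm, at the rate $\sqrt{D\ln n/n}$, towards the Kullback-Leibler projection of the target. In Section 4.1 of [15] he proposes to replace histograms by the densities of any linear space with a localized basis. The sup-norm rate, which is his Property (53), is left open there.

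Histograms have a feature that this generalization loses: their maximum likelihood estimator is linear in the empirical measure, and so is exactly unbiased. On a general affine model each coefficient has a small bias, and these biases may add up over many coefficients. This leads to our question. *Up to which dimension does maximum likelihood on an affine model behave like a linear estimator?*

Let us recall what is known about questions of this kind. Portnoy [14] obtained the asymptotic normality of linear functionals in exponential families when $D^2/n\to0$. He and Shao [6] treated general M-estimators under the same condition, up to a logarithm. The order $\sqrt n$ is also where the direct bound on the sup-norm, by $\sqrt D$ times the quadratic norm, stops giving consistency. Recent works reach dimensions of order $n^{2/3}$ by correcting the estimator, explicitly for least squares [3] or by the jackknife for Z-estimators [9]. Regression M-estimators with independent errors have additional structure and have been analyzed beyond $\sqrt n$, notably by Mammen [10] through a stochastic expansion, and by Lei, Bickel and El Karoui [7]. Empirical likelihood leads to the same optimization problem as ours, and Chen, Peng and Qin [4] studied its likelihood ratio up to $D=o(\sqrt n)$. For mixtures of $D$ known densities, Compton et al. [5] obtained optimal Kullback-Leibler rates without boundedness assumptions, using other estimators. To our knowledge, no earlier result locates the critical dimension for affine models.

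We show that it is $n^{3/4}$ for asymptotic normality, $n^{3/4}(\ln n)^{1/4}$ for Property (53), and $n^{4/5}$ for consistency in sup-norm. These are worst-case thresholds over models with a localized basis whose Kullback-Leibler projection is bounded from above and from below. The positive results concern the uncorrected estimator and allow misspecification. The negative ones hold already when the target is uniform and belongs to the model. The equivalence of both excess risks with $(D-1)/(2n)$ persists when $D\to\infty$ and $D=o(n^{4/5})$, while above a constant multiple of $n^{4/5}$ the true excess risk can be infinite.

The proofs use an expansion of the estimator to the fourth order. Its quadratic term has mean zero. In fixed dimension this is the classical absence of a bias of order $1/n$ in mixture coordinates (Amari [1]), and Newey and Smith [12] found a related cancellation for empirical likelihood. The main difficulty is to control the following terms when $D$ is much larger than $\sqrt n$. We do so with a moment bound for statistics indexed by trees, whose graph-theoretic step adapts an idea of Mingo and Speicher [11].

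Section 2 describes the framework and Section 3 states the results. Section 4 gives two extensions. The proofs are in Section 5.

## 2 Framework and notations

### 2.1 Maximum likelihood on an affine model

Let $\xi_1,\dots,\xi_n$ be independent with law $P$ on a measurable space $\mathcal Z$, where $P$ has density $s_*$ with respect to a probability measure $\mu$. We write $P_n$ for the empirical measure and
$$\nu=P_n-P .$$
The scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ are those of $L_2(P)$.

Let $M$ be a linear space of measurable functions, of dimension $D\ge2$, and let
$$\widetilde M=\{s\in M:\ s\ge0,\ \mu(s)=1\}.$$
The estimator $s_n$ maximizes $P_n(\ln s)$ over $\widetilde M$, and the Kullback-Leibler projection $s_M$ maximizes $P(\ln s)$ over $\widetilde M$. The true and empirical excess risks are $P\ln(s_M/s_n)$ and $P_n\ln(s_n/s_M)$.

### 2.2 Set of assumptions (SA)

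Fix a constant $A\ge1$.

**(Abd)** The projection $s_M$ exists and $A^{-1}\le s_M\le A$.

**(Alb)** There is an orthonormal basis $(\varphi_l)_{l\le D}$ of $(M,\|\cdot\|_2)$ such that
$$\Big\|\sum_l\beta_l\varphi_l\Big\|_\infty\le A\sqrt D\,\max_l|\beta_l|\qquad\text{for all }\beta\in\mathbb R^D .$$

Assumption (Alb) is the localized basis condition (51) of [15]. When $s_*\in M$, (Abd) is the boundedness condition on the target used there.

Throughout, we set
$$\rho=\sqrt{D/n},\qquad \bar D=A^6D .$$
Positive constants $C,c$ depend only on $A$ unless stated otherwise. We write $Z=O_*(a)$ if, for every $p\ge1$, $\mathbb E|Z|^p\le C_pa^p$ with $C_p$ depending only on $p$ and $A$.

### 2.3 The kernel of the model and its bias function

Let $H=\{s/s_M:s\in M\}$. This space contains the constants. By (SA), $s_M$ is a relative interior point of $\widetilde M$, and its first order condition gives $P(s/s_M)=\mu(s)$ for all $s\in M$. Therefore
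$$\widetilde M=\{s_M(1+f):\ f\in H,\ f\ge-1,\ Pf=0\}.\tag{1}$$

Let $\Pi$ be the orthogonal projection of $L_2(P)$ onto $H$, and let $k(x,y)$ be its kernel. We write $k_x=k(x,\cdot)$ and $\kappa(x)=k(x,x)$. For a signed measure $\lambda$ we set $\Pi\lambda=\int k_y\,d\lambda(y)$, and we identify a function $g$ with the measure $gP$.

The functions $u_l=\Pi(s_M\varphi_l)/A$ have norm at most one, and (SA) gives
$$\|f\|_\infty\le\sqrt{\bar D}\,\max_{l\le D}|\langle u_l,f\rangle|\le\sqrt{\bar D}\,\|f\|_2\qquad(f\in H).\tag{2}$$
In particular $\kappa(x)=\|k_x\|_2^2\le\bar D$.

Let $S$ be the operator on $L_2(P)$ with kernel $k(x,y)^2$, and put
$$T(x)=\int k(x,y)^3\,dP(y),\qquad U(x)=\langle k_x,Sk_x\rangle .$$
We define the *bias function* of the model by
$$B_M=\Pi\big(T-U+S\kappa-\kappa^2\big).\tag{3}$$
The Schur test gives $\|S\|\le\bar D$. Each of the four functions in (3) is thus bounded by $\bar D^2$, and
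$$\|B_M\|_2\le4\bar D^2,\qquad\|B_M\|_\infty\le4\bar D^{5/2}.\tag{4}$$
For a histogram model the four functions coincide, so that $B_M=0$.

## 3 Results

### 3.1 Expansion of the estimator

**Theorem 1** *Assume (SA) and $D\le n^{4/5}$. Set $\varepsilon=\rho^{1/2}+D^{5/2}/n^2$. There is an event $\Omega$, with $\mathbb P(\Omega^c)\le C_p\varepsilon^p$ for every $p\ge1$, on which $s_n$ is unique and*
$$\frac{s_n}{s_M}-1=\Pi\nu+\frac{B_M}{n^2}+R_1+R_2 .\tag{5}$$
*The remainders are random elements of $H$. They satisfy $\mathbb ER_1=0$ and, for every deterministic $u\in H$ with $\|u\|_2\le1$,*
$$\langle u,R_1\rangle=O_*(\rho/\sqrt n),\qquad\|R_1\|_\infty=O_*(\rho^{3/2}),\qquad\|R_2\|_2=O_*(\varepsilon\rho^4).$$

In a given direction, the linear term in (5) has size at most $n^{-1/2}$ and the bias has size at most of order $\rho^4=D^2/n^2$. The two orders meet at $D=n^{3/4}$.

### 3.2 Sup-norm rates, excess risks and asymptotic normality

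For a linear functional $\ell$ on $M$, set
$$\sigma(\ell)=\sup\{\ell(t):\ t\in M,\ \mu(t)=0,\ \|t/s_M\|_2\le1\}.$$
When $s_*\in M$, $\sigma(\ell)^2/n$ is the Cramér-Rao bound for estimating $\ell(s_*)$. In asymptotic statements, $P$, $M$ and $\ell$ may depend on $n$, while $A$ is fixed.

**Theorem 2** *Assume (SA).*

*(i) If $D=o(n^{4/5})$, then*
$$\|s_n-s_M\|_\infty=O_{\mathbb P}\Big(\sqrt{\frac{D\ln n}{n}}+\frac{D^{5/2}}{n^2}\Big).$$
*If also $D\to\infty$, the true and empirical excess risks are both equal to $(1+o_{\mathbb P}(1))(D-1)/(2n)$.*

*(ii) Let $\alpha,\eta>0$ and $D\le n^{4/5-\eta}$. For constants $A_c,L_c$ depending only on $A,\alpha,\eta$,*
$$\mathbb P\Big[\|s_n-s_M\|_\infty\ge A_c\Big(\sqrt{\frac{D\ln n}{n}}+\frac{D^{5/2}}{n^2}\Big)\Big]\le L_cn^{-\alpha}.$$

*(iii) If $D=o(n^{3/4})$ and $\sigma(\ell)>0$, then*
$$\frac{\sqrt n}{\sigma(\ell)}\big(\ell(s_n)-\ell(s_M)\big)\longrightarrow\mathcal N(0,1)\quad\text{in law.}\tag{6}$$

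### 3.3 Optimality of the thresholds

**Theorem 3** *Let $\mu$ be Lebesgue measure on $[0,1]$ and let $s_*=1$. For $D\ge2$ and $0<\tau\le1/D$, there is a model $M_{D,\tau}$ of dimension $D$ that contains $s_*$ and satisfies (SA) with an absolute constant $A_0$. For $\tau=1/D$, it is a subspace of the regular histograms with $6D$ bins.*

*There are absolute constants $c_0,C_0>0$ such that the following holds for $D=D_n\le n/(\ln n)^2$.*

*(i) If $D/n^{3/4}\to\infty$, then for any choice of $\tau=\tau_n$, with probability tending to one,*
$$\|s_n-s_M\|_\infty\ge c_0\min\{1,D^{5/2}/n^2\}.$$

*(ii) If $\liminf D/n^{3/4}>0$ and $\tau=n^{-2}$, then (6) fails for some sequence of linear functionals.*

*(iii) If $D\ge C_0n^{4/5}$ and $\tau=n^{-2}$, the true excess risk is infinite with probability tending to one.*

Theorem 3 also holds along subsequences, with the same proof. Together with Theorem 2, it answers our question.

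**Corollary 4** *Let $A\ge A_0$ and $2\le D_n\le n/(\ln n)^2$. Each property below holds for all sequences of laws and models of dimension $D_n$ satisfying (SA) if and only if the condition beside it holds.*

| Property | Condition |
|---|---|
| (6) holds for all functionals with $\sigma(\ell)>0$ | $D_n=o(n^{3/4})$ |
| For every $\alpha>0$, $\lVert s_n-s_M\rVert_\infty=O(\sqrt{D_n\ln n/n})$ with probability $1-O(n^{-\alpha})$ | $D_n=O(n^{3/4}(\ln n)^{1/4})$ |
| $\lVert s_n-s_M\rVert_\infty\to0$ in probability | $D_n=o(n^{4/5})$ |

### 3.4 Comments

The second line of the table is Property (53) of [15]. Its failure is due to the nonlinearity of maximum likelihood. Indeed, (2) and Bernstein's inequality show that the linear term $\Pi\nu$ has the rate $\sqrt{D\ln n/n}$ in the whole range $D\le n/(\ln n)^2$.

The bias is the projection of a function bounded by $C\rho^4$. A localized basis controls the projection of noise, but it allows $\Pi$ to multiply the sup-norm of a fixed function by $\sqrt D$. This accounts for the term $D^{5/2}/n^2$.

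For $\tau=1/D$ and $n^{4/5}\le D\le n/(\ln n)^2$, maximum likelihood is consistent in sup-norm on the full histogram model with $6D$ bins. By Theorem 3, it becomes inconsistent when restricted to the submodel $M_{D,\tau}$, although this submodel contains the target.

## 4 Two extensions

### 4.1 Models without a given localized basis

The proofs of Theorems 1 and 2 use (Alb) only through (2), and they are unchanged if the maximum in (2) runs over $CD$ functions of norm at most one. This covers trigonometric polynomials when $s_*$ and $s_M$ are bounded from above and from below. Their sup-norm is at most twice their maximum on a grid of $CD$ points, and each point evaluation has norm at most $C\sqrt D$.

### 4.2 Empirical likelihood

Let $X$ be a centered random vector in $\mathbb R^{D-1}$ with identity covariance and $|X|^2\le AD$. Let $H$ be the space of affine functions of $X$. Maximizing $P_n\ln(1+\theta\cdot X)$, with positivity required only at the sample points, gives the Lagrange multiplier $\hat\theta$ of empirical likelihood [13].

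For $D\le n^{4/5}$, the expansion of Theorem 1 holds for $\hat\theta\cdot X$ with no basis assumption, except for the bound on $\|R_1\|_\infty$. To see this, replace sup-norms in Section 5.1 by maxima over the sample. The one bound that needs a new argument is $\max_i|F(\xi_i)|=O_*(\rho^{1/2})$. It follows from (9) below and $n\le\rho^{-10}$. In particular, for $D=o(n^{3/4})$ and unit vectors $v$, $\sqrt n\,v\cdot\hat\theta$ is asymptotically standard normal.

## 5 Proofs

### 5.1 Proof of Theorem 1

For a random element $\Theta$ of $H$, write $\Theta^\circ=\Theta-\mathbb E\Theta$. We define *tree statistics* recursively as the expressions
$$\Theta=\Pi\big(\Theta_1^\circ\cdots\Theta_r^\circ\,\lambda\big),$$
where $\Theta_1,\dots,\Theta_r$ are tree statistics, and either $\lambda=\nu$ and $r\ge0$, or $\lambda=P$ and $r\ge2$. The *order* of $\Theta$ is the total number of occurrences of $\nu$. The following lemma is proved in Section 5.4.

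**Lemma 5** *Let $D\le n$ and $\kappa\le\bar D$. Let $\Theta$ be a tree statistic of order $j$, and let $u\in H$ with $\|u\|_2\le1$. With constants that also depend on $j$,*
$$\langle u,\Theta^\circ\rangle=O_*(\rho^j/\sqrt D),\tag{7}$$
$$\|\mathbb E\Theta\|_2\le C\rho^{2\lceil j/2\rceil},\tag{8}$$
$$\Theta^\circ(\xi_1)=O_*(\rho^j).\tag{9}$$

Applying (7) to an orthonormal basis and using (8) gives $\|\Theta\|_2=O_*(\rho^j)$. Applying it to $k_x/\sqrt{\bar D}$ gives $\Theta^\circ(x)=O_*(\rho^j)$, uniformly in the fixed point $x$.

Set $f_1=\Pi\nu$ and $\omega=\nu-f_1$. With $Q=I-\Pi$, the measure $\omega$ satisfies $\omega(g)=\nu(Qg)$. Define
$$
\begin{aligned}
f_2&=-\Pi[f_1\omega],\\
f_3&=\Pi\big[(f_1^2-f_2)\,\omega+f_1f_2\big],\\
f_4&=\Pi\big[(2f_1f_2-f_3^\circ-f_1^3)\,\omega+f_2^2-f_1^2f_2+f_1f_3^\circ\big].
\end{aligned}
$$
For $e\in H$, the variables $\nu(e)$ and $\nu(Qg)$ are uncorrelated. Expanding $f_1$ in an orthonormal basis therefore gives
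$$\mathbb Ef_2=0 .$$
It follows that each $f_j$ is a fixed linear combination of tree statistics of order $j$. The next lemma is also proved in Section 5.4.

**Lemma 6** *Under the assumptions of Lemma 5, $\|\mathbb E(f_3+f_4)-B_M/n^2\|_2\le C\rho^6$.*

**Step 1: an approximate solution.** Put
$$R_1=f_2+f_3^\circ+f_4^\circ,\qquad F=f_1+R_1 .$$
Then $\mathbb ER_1=0$, and (7) gives the bound on $\langle u,R_1\rangle$. By (2) and (7),
$$\big(\mathbb E\|f_j^\circ\|_\infty^p\big)^{1/p}\le C_p\,\rho^jD^{1/p}.$$
The assumption $D\le n^{4/5}$ means $D\le\rho^{-8}$. Taking $p\ge16$, we obtain
$$\|R_1\|_\infty=O_*(\rho^{3/2}),\qquad\|F\|_\infty=O_*(\rho^{1/2}).$$

Let $\gamma=\sup\{|\nu(u^2)|:u\in H,\ \|u\|_2\le1\}$. Apply Theorem 8 below to the operators $(k_{\xi_i}\otimes k_{\xi_i}-I)/n$ on $H$, with $b=v=\bar D/n$. This gives
$$\gamma=O_*\big(\rho\sqrt{\ln 2D}+\rho^2\ln2D\big)=O_*(\rho^{1/2}).$$
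Hence the event $\Omega_0=\{\|F\|_\infty\le1/4,\ \gamma\le1/2\}$ has probability at least $1-C_p\rho^{p/2}$.

**Step 2: the gradient at $F$.** Consider the concave function
$$\Phi(f)=P_n\ln(1+f)-Pf$$
on $\{f\in H:f\ge-1\}$. Where $\inf f>-1$, its gradient is
$$G(f)=\Pi\Big[\frac{\nu-f}{1+f}\Big]=f_1-f+\Pi\big[(-f+f^2-f^3+f^4)(\nu-f)\big]+\Pi\Big[f^5P-\frac{f^5}{1+f}P_n\Big].$$

Take $f=F$. The first projection on the right is a linear combination of tree statistics of orders between 2 and 20. Since $\nu-F=\omega-f_2-f_3^\circ-f_4^\circ$, its parts of order 2, 3 and 4 are exactly $f_2$, $f_3$ and $f_4$. The other parts have norm $O_*(\rho^5)$.

On $\Omega_0$, the Cauchy-Schwarz inequality bounds the norm of the last projection by $C(PF^{10}+P_nF^{10})^{1/2}$, which is $O_*(\rho^5)$ by Lemma 5. Finally,
$$f_1-F+f_2+f_3+f_4=\mathbb E(f_3+f_4).$$
Lemma 6 and (4) now give
$$\|G(F)-B_M/n^2\|_2\,\mathbf 1_{\Omega_0}=O_*(\rho^5),\qquad\|G(F)\|_2\,\mathbf 1_{\Omega_0}=O_*(\rho^4).\tag{10}$$

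**Step 3: the exact solution.** Let $r_0=1/(4\sqrt{\bar D})$ and
$$\Omega=\Omega_0\cap\{\|G(F)\|_2\le r_0/10\}.$$
Since $\sqrt D\rho^4=D^{5/2}/n^2$, (10) gives $\mathbb P(\Omega^c)\le C_p\varepsilon^p$.

We work on $\Omega$. On the ball $\|f-F\|_2\le r_0$ we have $\|f\|_\infty\le1/2$, so the Hessian of $\Phi$ is at most $-(2/9)I$. On the boundary of this ball,
$$\Phi(f)-\Phi(F)\le r_0^2/10-r_0^2/9<0 .$$
Thus $\Phi$ has a critical point $\hat f$ inside the ball. By concavity, which is strict near $\hat f$, it is the unique global maximizer. The equation $\langle G(\hat f),1+\hat f\rangle=0$ reads $P\hat f=0$. By (1), the estimator is unique and equals $s_M(1+\hat f)$.

Put $\delta=\hat f-F$. Subtracting $G(\hat f)=0$ from $G(F)$ yields
$$G(F)=\Pi\Big[\frac{\delta}{(1+F)(1+\hat f)}\,P_n\Big].$$
Taking the scalar product with $\delta$ gives $\|\delta\|_2\le C\|G(F)\|_2$. The same identity gives
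$$\|G(F)-\delta\|_2\le C\big(\gamma+\|F\|_\infty+\sqrt{\bar D}\,\|\delta\|_2\big)\|\delta\|_2 .$$
By (10) and Hölder's inequality, $R_2=(\delta-B_M/n^2)\mathbf 1_\Omega$ has norm $O_*(\varepsilon\rho^4)$. ∎

### 5.2 Proof of Theorem 2

**Sup-norm bounds.** We have $\langle u_l,f_1\rangle=\nu(u_l)$, with $Pu_l^2\le1$ and $\|u_l\|_\infty\le\sqrt{\bar D}$. Bernstein's inequality, a union bound and (2) give $\|f_1\|_\infty\le C_\alpha\rho\sqrt{\ln n}$ with probability at least $1-2n^{-\alpha}$. The first claim of (i) follows from (2), (4) and (5).

Under the assumption of (ii), $\varepsilon\le n^{-1/20}+n^{-5\eta/2}$. Apply Markov's inequality with $p$ large. Outside an event of probability $O(n^{-\alpha})$, the event $\Omega$ holds, $\|R_1\|_\infty\le\rho$ and $\|R_2\|_2\le\rho^4$. This proves (ii).

**Excess risks.** The variable
$$n\|f_1\|_2^2=\frac1n\sum_{i,i'}\big(k(\xi_i,\xi_{i'})-1\big)$$
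has mean $D-1$ and variance at most $2D+D\bar D/n$. Theorem 1 gives $\|\hat f-f_1\|_2=O_{\mathbb P}(\rho^2)$. Hence $n\|\hat f\|_2^2/(D-1)\to1$ in probability when $D\to\infty$.

On $\Omega$ we have $P\hat f=0$ and $P_n[\hat f/(1+\hat f)]=0$. The two excess risks therefore equal
$$P\big[\hat f-\ln(1+\hat f)\big]\qquad\text{and}\qquad P_n\Big[\ln(1+\hat f)-\frac{\hat f}{1+\hat f}\Big].$$
Since $\|\hat f\|_\infty$ and $\gamma$ tend to zero in probability, both are $(1+o_{\mathbb P}(1))\|\hat f\|_2^2/2$.

**Asymptotic normality.** There is $u\in H$, with $Pu=0$ and $\|u\|_2=1$, such that $\ell(s_Mf)=\sigma(\ell)\langle u,f\rangle$ whenever $Pf=0$. By (4) and (5), the left side of (6) is
$$\sqrt n\,\nu(u)+O_{\mathbb P}(\rho+\sqrt n\,\rho^4).$$
The remainder tends to zero when $D=o(n^{3/4})$. Lyapunov's theorem applies because $P|u|^3/\sqrt n\le\sqrt{\bar D/n}\to0$. ∎

### 5.3 Proof of Theorem 3

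**Step 1: a model of dimension two.** Let $g$ take the values $(-2,-1,3)/\sqrt{14/3}$ on the three thirds of $[0,1]$. Then $Pg=0$ and $Pg^2=1$. Write $m_r=Pg^r$. For the model spanned by $1$ and $g$, we have $k(x,y)=1+g(x)g(y)$, and
$$\langle g,T\rangle=\langle g,S\kappa\rangle=3m_3+m_3m_4,\qquad\langle g,U\rangle=4m_3+m_3^3,\qquad\langle g,\kappa^2\rangle=2m_3+m_5 .$$
Therefore
$$b_0:=\langle g,B_M\rangle=2m_3m_4-m_3^3-m_5=\frac{200}{49}\Big(\frac3{14}\Big)^{5/2}>0 .$$

The estimator based on $N$ observations is $1+tg$, where $t$ lies in the compact interval $\mathcal I=\{\theta:1+\theta g\ge0\}$. Apply Theorem 1 with $D=2$. The linear term and $R_1$ are centered, $t$ is bounded, and $\mathbb P(\Omega^c)$ decreases faster than any power of $N$. Hence
$$\mathbb Et=b_0N^{-2}+O(N^{-9/4}),\qquad\mathbb Et^2=O(N^{-1}).\tag{11}$$

**Step 2: construction.** Divide $[0,1]$ into equal intervals $I_1,\dots,I_D$, and put $m=D-1$. For $j\le m$, let $g_j$ be the copy of $g$ on $I_j$, extended by zero. Let $h$ equal $1$ and $-1$ on two disjoint subintervals of $I_D$ of length $\tau/2$, and zero elsewhere. With $\bar\theta=m^{-1}\sum_j\theta_j$, define
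$$M_{D,\tau}=\Big\{\theta_0+\sum_{j=1}^m\theta_jg_j+\sqrt m\,\bar\theta\,h:\ \theta_0,\dots,\theta_m\in\mathbb R\Big\}.$$
The densities in this space have $\theta_0=1$, and $s_M=1$.

To check (Alb), split $\{1,\dots,m\}$ recursively into two parts whose sizes differ by at most one. The associated Haar vectors $v_1,\dots,v_{m-1}$ form an orthonormal basis of $\{\theta\in\mathbb R^m:\bar\theta=0\}$. The vector attached to a set of size $q$ is supported on that set, with entries at most $\sqrt{2/q}$ in absolute value. Each split multiplies the size by at most $2/3$, so $\sum_l|v_l(j)|$ is bounded by an absolute constant.

The functions
$$1,\qquad\sqrt D\sum_jv_l(j)g_j\quad(1\le l<m),\qquad\frac{\sum_jg_j+\sqrt m\,h}{\sqrt{m/D+m\tau}}$$
form an orthonormal basis of $M_{D,\tau}$. The sum of their absolute values is at most $A_0\sqrt D$, for an absolute constant $A_0$. This proves (SA).

**Step 3: accumulation of the biases.** Let $N_j$ be the number of observations in $I_j$. Since $n/D\ge(\ln n)^2$, Bernstein's inequality shows that
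$$E_n=\Big\{\max_{j\le D}|N_jD/n-1|\le(\ln n)^{-1/4}\Big\}$$
has probability tending to one. We work on $E_n$. Define
$$\Lambda_j(\theta)=\sum_i\ln\big(1+\theta g_j(\xi_i)\big)\quad(j\le m),\qquad\Lambda_D(y)=\sum_i\ln\big(1+yh(\xi_i)\big).$$
Because $g$ does not vanish, $\Lambda_j''\le-cn/D$ on the interior of $\mathcal I$ for $j\le m$.

Let $t_j$ maximize $\Lambda_j$ on $\mathcal I$, and let $\bar t$ be the average of the $t_j$. Given the counts, the $t_j$ are independent and satisfy (11) with $N=N_j$. Thus, uniformly on $E_n$,
$$\mathbb E[\bar t\mid N_1,\dots,N_D]=(b_0+o(1))\rho^4,\qquad\operatorname{Var}(\bar t\mid N_1,\dots,N_D)\le C/n .\tag{12}$$

Now let $\theta$ be the parameter of $s_n$, and let $y=\sqrt m\,\bar\theta$. The vector $\theta$ maximizes $\sum_{j\le m}\Lambda_j(\theta_j)+\Lambda_D(y)$ on $\mathcal I^m$, subject to $|y|\le1$. Moreover $\|s_n-1\|_\infty\ge|y|$.

**Proof of (i).** Suppose that $|y|\le1/2$. The first order conditions show that $\theta_j$ maximizes $x\mapsto\Lambda_j(x)+x\Lambda_D'(y)/\sqrt m$ on $\mathcal I$. By strong concavity,
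$$|\theta_j-t_j|\le\frac{CD}{n\sqrt m}\,|\Lambda_D'(y)| .$$
We also have
$$|\Lambda_D'(y)|\le\Big|\sum_ih(\xi_i)\Big|+2N_D|y|,\qquad\sum_ih(\xi_i)=O_{\mathbb P}\big(\sqrt{n/D}\big).$$
Averaging over $j$ gives $|\bar t|\le C|\bar\theta|+O_{\mathbb P}(n^{-1/2})$.

If $D/n^{3/4}\to\infty$, then $n^{-1/2}=o(\rho^4)$. Using (12), and including the case $|y|>1/2$, we obtain with probability tending to one
$$|\bar\theta|\ge c\min\{D^{-1/2},\rho^4\}.\tag{13}$$
Multiplying by $\sqrt m$ proves (i).

**Proof of (ii).** Take $\ell(s)=\bar\theta$, so that $\ell(s_M)=0$ and $\sigma(\ell)^2=(m/D+m\tau)^{-1}\to1$. Pass to a subsequence on which $D/n^{3/4}\to z\in(0,\infty]$. If $z=\infty$, then (13) gives $\sqrt n|\bar\theta|\to\infty$ in probability.

Suppose that $z<\infty$. With probability tending to one, no observation falls in the support of $h$, so $\Lambda_D\equiv0$. By (12), $\sqrt m\,\bar t\to0$ in probability. Hence $\bar\theta=\bar t$ with probability tending to one. Again by (12), $\sqrt n\,\bar t\,\mathbf 1_{E_n}$ is bounded in $L_2$, and its mean tends to $b_0z^2>0$. It cannot converge to a centered law.

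**Proof of (iii).** Choose $C_0$ with $b_0C_0^{5/2}>1$. With probability tending to one, $\Lambda_D\equiv0$ and, by (12), $\sqrt m\,\bar t>1$. If we had $|y|<1$, then $\theta$ would be a local maximizer of $\sum_{j\le m}\Lambda_j(\theta_j)$ on $\mathcal I^m$. This forces $\theta_j=t_j$ for all $j$, a contradiction. So $|y|=1$, and $s_n$ vanishes on a set of probability $\tau/2>0$. ∎

### 5.4 Technical lemmas

We begin with an estimate on graphs. It adapts to random vectors the method of Mingo and Speicher [11], who bound sums of products of matrix entries by orienting a graph and composing operators.

**Lemma 7** *Consider a finite connected multigraph without bridges, with a root $o$ and $w$ other vertices. Each half-edge carries a vector of $H$ of norm at most one, and each vertex $v\ne o$ carries a weight $a_v\in[-1,1]$. Assume that:*

- *the vectors at $o$ are deterministic;*
- *the families of vectors and weights at distinct vertices are independent;*
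- *every vector $Y$ at a vertex $v\neq o$ satisfies $\mathbb E\langle u,Y\rangle^2\le\|u\|_2^2/\bar D$ for all $u\in H$.*

*If $Y_e,Y_e'$ denote the two vectors of the edge $e$, then*
$$\Big|\mathbb E\prod_{v\ne o}a_v\prod_e\langle Y_e,Y_e'\rangle\Big|\le\bar D^{-w}.$$

**Proof.** We use induction on $w$, the case $w=0$ being clear. Loops can be removed: a loop at $o$ is a constant in $[-1,1]$, and any other loop can be absorbed into a weight.

Suppose that $v$ is a cut vertex. The graph is then the union of two smaller connected bridgeless graphs meeting only at $v$, the first of which contains $o$. Condition on the variables of the first graph, and apply the induction hypothesis to the second, rooted at $v$. This gives a function of the vectors at $v$ bounded by $\bar D^{-w_2}$, where $w_2$ counts the other vertices of the second graph. Absorb $\bar D^{w_2}$ times this function into $a_v$, or factor it out if $v=o$. The induction hypothesis for the first graph concludes this case.

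Suppose now that there is no cut vertex. Choose an edge $e_0=\{o,t\}$ and order the vertices as in Theorem 9 below. Orient all edges increasingly, except $e_0$, which we orient from $t$ to $o$. Every vertex $v\ne o$ has an incoming edge and an outgoing edge. For $v=t$, this uses that $e_0$ is not a bridge.

Let $Y_v^{\rm in}$ and $Y_v^{\rm out}$ be the tensor products of the vectors at $v$ on its incoming and outgoing edges. For a deterministic tensor $\psi$ and vectors $Y_1,\dots,Y_r$ at $v$, with $r\ge1$,
$$\mathbb E\langle\psi,Y_1\otimes\cdots\otimes Y_r\rangle^2\le\mathbb E\|\psi(Y_1,\cdot)\|^2\le\|\psi\|^2/\bar D .$$
By the Cauchy-Schwarz inequality, the operator $W_v=\mathbb E[a_vY_v^{\rm out}(Y_v^{\rm in})^\top]$ has norm at most $1/\bar D$.

By independence, the expectation in the lemma can be computed as follows. Start with the tensor product of the vectors at $o$ on its outgoing edges. Apply the operators $W_v$ in increasing order, each tensored with the identity on the other open edges. Pair the result with the vector at $o$ on $e_0$. The bound follows. ∎

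**Proof of Lemma 5.** Represent $\Theta$ by a rooted tree with $V$ vertices, each labelled $P$ or $\nu$. Exactly $j$ of them are labelled $\nu$, and $V\le2j-1$. A *branch* is a vertex together with all its descendants.

Replace the measure at each $\nu$-vertex $v$ by $\delta_{\xi_{i_v}}-P$, keeping all centerings, and call the result $\Theta_{\mathbf i}$. By multilinearity, $\Theta=n^{-j}\sum_{\mathbf i}\Theta_{\mathbf i}$. For even $p$,
$$\mathbb E\langle u,\Theta^\circ\rangle^p=n^{-pj}\sum_{\mathbf i_1,\dots,\mathbf i_p}\mathbb E\prod_{l=1}^p\langle u,\Theta^\circ_{\mathbf i_l}\rangle .\tag{14}$$
A term vanishes in each of the following cases:

- (a) some index occurs only once;
- (b) the indices of some branch occur nowhere outside that branch.

In both cases the term contains a centered factor that is independent of all its other ingredients. Each ancestor of this factor is linear in it and has mean zero, so the centering of that ancestor has no effect. The whole product is therefore linear in this factor, and its expectation is zero.

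Consider one of the remaining terms, with $q$ distinct indices. By (a), $q\le pj/2$. Join the tops of the $p$ trees to a new root $o$, and merge the $\nu$-vertices that have the same index. The resulting graph has $p(V-j)+q$ vertices besides $o$. It has no bridge: each edge lies just above some branch, and by (b) this branch stays connected to the rest after the edge is removed.

Expand every difference $\delta_{\xi_i}-P$ and every centering. Represent each integral against $P$ by a new independent variable. Represent each expectation of a branch by a new independent copy of the sample, used within that branch. We obtain a signed sum of at most $4^{pV}$ expectations.

In each of them, a vertex $v$ of the original trees carries a variable $\zeta_v$ of law $P$. An edge $\{v,v'\}$ contributes $\langle k_{\zeta_v},k_{\zeta_{v'}}\rangle$, and an edge $\{o,v\}$ contributes $\langle u,k_{\zeta_v}\rangle$. The families of variables at distinct merged vertices are independent. Lemma 7, applied to the vectors $k_\zeta/\sqrt{\bar D}$, bounds each expectation by
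$$\bar D^{\,p(V-1)+p/2}\,\bar D^{-p(V-j)-q}=\bar D^{\,pj-q-p/2}.$$
There are at most $C_pn^q$ terms with $q$ distinct indices. Hence (14) is at most
$$C_p\bar D^{-p/2}\sum_{q\le pj/2}(\bar D/n)^{pj-q}\le C_pD^{-p/2}\rho^{pj},$$
which proves (7).

For (9), replace $u$ by $k_{\xi_1}$, merge the vertices of index 1 with $o$, and condition on the variables at $o$ when applying Lemma 7. Rule (a) applies to indices other than 1, and rule (b) to branches that do not contain the index 1. The graph is again bridgeless. If $q\le pj/2$ counts the indices other than 1, each expectation is at most $\bar D^{pj-q}$, and the sum is at most $C_p\rho^{pj}$.

For (8), expand $\mathbb E\langle u,\Theta\rangle$ with a single tree. Rule (a) gives $q\le\lfloor j/2\rfloor$, and rule (b) applies to proper branches. Take as root the merged vertex that contains the top of the tree, and condition on its variables. There are $V-1$ edges and $V-j+q-1$ other vertices. By Lemma 7, each expectation is at most $\bar D^{j-q}P|u|\le\bar D^{j-q}$. Summing over the indices gives (8). ∎

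**Proof of Lemma 6.** Fix $u\in H$ with $\|u\|_2\le1$. Write $k^0(x,y)=k(x,y)-1$, and define $Lg=\kappa g-Sg$. The operator $L$ is self-adjoint and satisfies
$$L1=0,\qquad Q[gk_x](x)=Lg(x).$$
Recall also that $Q$ annihilates $H$. Set
$$a=\int u(x)\,(Lk_x)(x)\,dP(x),\qquad a'=\int u(x)\,\langle k_x,Lk_x\rangle\,dP(x).$$
Both are bounded by $CD^2$.

*The cubic term.* The variable $\langle u,f_3\rangle$ is a cubic form in $\nu$. So $n^2\mathbb E\langle u,f_3\rangle$ is obtained by replacing $\nu$ with $\delta_z-P$ and integrating in $z$. This replacement turns $f_1(x)$ into $k^0(x,z)$, $\omega(g)$ into $Qg(z)$, and $f_2(x)$ into $-(Lk_x)(z)$. Therefore
$$n^2\,\mathbb E\,\omega(uf_1^2)=a,\qquad n^2\,\mathbb E\,\omega(uf_2)=a'-a,\qquad n^2\,\mathbb E\,P(uf_1f_2)=-a',$$
and
$$n^2\,\mathbb E\langle u,f_3\rangle=2(a-a').\tag{15}$$

*The quartic term.* Since $f_1$ and $\omega$ are centered, replacing $f_3^\circ$ by $f_3$ in $f_4$ does not change $\mathbb Ef_4$. After this replacement, $\langle u,f_4\rangle$ is a quartic form in $\nu$.

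The terms with four equal indices contribute $O(\rho^6)$. Indeed, merging the four $\nu$-vertices of any of the trees involved leaves no bridge, so the computation for (8) applies with $j=4$ and $q=1$.

The terms with two distinct pairs of indices contribute $(n-1)/n^3$ times the value given by Wick's formula. In that formula, $f_1$ and $\omega$ are independent and centered, $f_1$ has covariance $k^0$, and $(\omega\otimes\omega)(\Psi)$ has mean
$$J(\Psi)=\int Q[\Psi(x,\cdot)](x)\,dP(x).$$
All the functions $\Psi(x,y)$ that occur are finite sums of products. We have
$$J\big(g(x)g'(y)\big)=\langle g,Qg'\rangle,\qquad J\big(g(x)k(x,y)g'(y)\big)=\langle g,Lg'\rangle .$$
Only the terms of degree two in both $f_1$ and $\omega$ survive. There are five of them.

| Term of $\langle u,f_4\rangle$ | Wick expression | Value |
|---|---|---|
| $2\,\omega(uf_1f_2)$ | $-2J\big(u(x)k(x,y)k^0(x,y)\big)$ | $-2a$ |
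| $-\omega(u\,\Pi[f_1^2\omega])$ | $-J\big(u(x)k(x,y)k^0(y,y)\big)$ | $-\langle u,L\kappa\rangle$ |
| $-\omega(u\,\Pi[f_1f_2])$ | $J\big(u(x)(Sk_x-k_x)(y)\big)$ | $\langle u,T-U\rangle$ |
| $P(uf_2^2)$ | $\int u(z)J\big(k_z(x)k^0(x,y)k_z(y)\big)\,dP(z)$ | $a'$ |
| $-P(uf_1\Pi[f_2\omega])$ | $\int u(z)J\big(k_z(x)k(x,y)k^0(y,z)\big)\,dP(z)$ | $a'$ |

Their sum is $\langle u,B_M\rangle-2(a-a')$, which is $O(D^2)$. Replacing $(n-1)/n^3$ by $n^{-2}$ thus costs $O(D^2/n^3)=O(\rho^6)$. Adding (15) and taking the supremum over $u$ proves the lemma. ∎

### 5.5 Probabilistic and combinatorial tools

We used the matrix form of Bernstein's inequality, from Theorem 1.4 of Tropp [17]. Its case $D=1$ is the usual scalar inequality.

**Theorem 8** *Let $Z_1,\dots,Z_n$ be independent centered symmetric $D\times D$ matrices, with $\|Z_i\|\le b$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. For every $x>0$,*
$$\mathbb P\Big[\Big\|\sum_iZ_i\Big\|\ge x\Big]\le2D\exp\Big(-\frac{x^2}{2(v+bx/3)}\Big).$$

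The ordering in Lemma 7 is the $st$-numbering of Lempel, Even and Cederbaum [8].

**Theorem 9** *Let $\{o,t\}$ be an edge of a finite connected loopless graph without cut vertex. The vertices can be ordered, with $o$ first and $t$ last, so that every other vertex has both an earlier and a later neighbour.*
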